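# Local Optima of Linear Latent Variable Policies: An Excluded Minor Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that sample binary variables independently have poor local optima even on easy quadratic pseudo-Boolean problems. We determine when a latent variable removes them, for a Gaussian latent variable and a linear probit decoder whose rows have a common fixed norm. Suppose the latent dimension exceeds the number of vertices in the problem's signed interaction graph. Then every local maximum of the expected reward is global, for all edge weights and all row norms, if and only if the graph has no odd-$K_4$ minor. For supermodular rewards, the case solved by graph cuts, four Gaussian dimensions suffice whatever the size of the problem. For positive semidefinite rewards on arbitrary graphs, we raise the row norm in stages and ascend to a second-order critical point at each stage. The guaranteed approximation ratio then tends to $2/\pi$ as the latent dimension and the number of stages grow.

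## 1 Introduction

A discrete maximization problem can be made differentiable by searching over distributions. One fixes a parametric policy $p_\theta(x)$ and ascends the expected reward, usually with score function gradients (Williams, 1992; Staines & Barber, 2012). The choice of policy decides both the cost of sampling and where the ascent stops. An independent policy is cheap to sample, but it can stop at any assignment that every single flip makes worse.

Luo et al. (2020) proposed latent variable policies, $p_\theta(x)=\int\prod_i p_\theta(x_i\mid z)\,p(z)\,dz$, as an application of their SUMO estimator. These policies correlate the variables and still sample them in parallel. In their experiments on quadratic pseudo-Boolean optimization (QPBO), the independent policy stalled early and the latent variable policy explored further.

Expressiveness alone cannot account for such a difference, since an independent policy can already concentrate on the optimum. This suggests a question about the landscape: *on which problems does a latent variable remove the spurious local optima?*

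In this work, we answer the question for a Gaussian latent variable with a row-normalized linear probit decoder. With enough latent dimensions, there is a single obstruction, the odd-$K_4$ minor (Theorem 1). The reason is that, without this minor, the probabilities with which the policy can violate the pairwise terms form a convex set at every noise level. For supermodular rewards, four Gaussian dimensions are enough. On every graph without the minor, $r\ge3$ dimensions lose at most a fraction $2/\sqrt{r-2}$ of the total weight (Theorem 2). On arbitrary graphs, lowering the noise in stages gives approximation guarantees for the policy's own samples (Theorem 3).

These results concern the plain expected reward. We do not analyze the hidden layer or the entropy bonus used in the experiments of Luo et al.

## 2 Preliminaries

### 2.1 Quadratic pseudo-Boolean optimization

A QPBO reward is a sum of unary and pairwise terms in $x\in\{\pm1\}^d$. We absorb the unary terms by adding a reference sign $y_0$ and writing $x_i=y_0y_i$. Up to an additive constant, the reward becomes

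$$R(y)=\sum_{e=ij\in E}w_e\,\mathbb 1[y_iy_j=\sigma_e],\qquad w_e\ge0,\quad\sigma_e\in\{\pm1\}.\tag{1}$$

The edges and their signs form a *signed graph* $(G,\sigma)$ on $n=d+1$ vertices. We write $W=\sum_ew_e$, assumed positive, and $\mathrm{OPT}=\max_yR(y)$. An edge is *violated* if $y_iy_j\ne\sigma_e$.

Independent policies fail on very simple instances. Take the cycle $1,2,3,4$ with all signs positive, weight $1+\varepsilon$ on edges $12$ and $34$, and weight $1$ on the other two. Let the means $\mathbb E x_i$ range over $[-b,b]$, for any $b\in(0,1]$. At the corner $b(1,1,-1,-1)$ every partial derivative points strictly outward. This corner is therefore a strict local maximum. Its reward is at most $2+2\varepsilon$, while $\mathrm{OPT}=4+2\varepsilon$.

### 2.2 Linear latent variable policies

The parameters of the policy are unit vectors $V=(v_0,\dots,v_d)$ in $\mathbb R^r$. Given a *gain* $B>0$, it samples

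$$z\sim\mathcal N(0,I_r),\qquad y_i=\operatorname{sign}(B\,v_i\cdot z+\xi_i),\qquad\xi_i\overset{iid}\sim\mathcal N(0,1).\tag{2}$$

Conditionally on $z$ and the latent sign $y_0$, the variables $x_i=y_0y_i$ are independent with a probit link. The gain acts as an inverse temperature. It fixes the conditional entropy of $y$ given $z$, whatever $V$ is.

Let $\rho=B^2/(1+B^2)$ and $\varphi=\arccos\rho$. The Gram matrix $X_{ij}=v_i\cdot v_j$ lies in the set $\mathcal E_n$ of positive semidefinite matrices with unit diagonal. Two centered Gaussians with correlation $c$ differ in sign with probability $\arccos(c)/\pi$. Hence the expected reward is

$$F(V)=f(X)=W-\frac1\pi\sum_ew_e\,\eta_e(X),\qquad\eta_e(X)=\arccos(\rho\,\sigma_eX_{ij})\in[\varphi,\pi-\varphi].\tag{3}$$

Let $F^*=\max_{\mathcal E_n}f$ be the best reward at this gain over all latent dimensions. Taking $X=yy^\top$ for an optimal $y$, and using $\tan(\varphi/2)=(1+2B^2)^{-1/2}$, gives

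$$F^*\ge(1-\varphi/\pi)\,\mathrm{OPT},\qquad\varphi\le\sqrt2/B.\tag{4}$$

Gradients and Hessians of $F$ are taken on the product of unit spheres. We call $V$ *second-order critical* if its gradient vanishes and its Hessian is negative semidefinite. Every local maximum is second-order critical. Gradient ascent with small steps avoids all other critical points from almost every initialization (Lee et al., 2019).

### 2.3 Signed graph minors

A cycle is *odd* if the product of its signs is $-1$. Every assignment violates some edge of each odd cycle. *Switching* at a vertex $i$ flips the signs of its edges. This corresponds to $v_i\mapsto-v_i$ and does not change the landscape. A *minor* is obtained by deleting edges or vertices, switching, and contracting positive edges. The *odd-$K_4$* is the complete graph on four vertices with all signs negative.

We use the following theorem, which extends a result of Laurent (1997) on series-parallel graphs.

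**Completion theorem** (Tanigawa, 2016, Theorem 3.2). *Let $(G,\sigma)$ have no odd-$K_4$ minor, and let $\delta\in[0,\pi]^E$. There is an $X\in\mathcal E_n$ with $\sigma_eX_{ij}\ge\cos\delta_e$ for every edge $e=ij$ if and only if*

$$\sum_{e\in C}\delta_e\ge\pi\quad\text{for every odd cycle }C.\tag{5}$$

## 3 When every local optimum is global

### 3.1 Odd-$K_4$ is the only obstruction

**Theorem 1.** *Let $(G,\sigma)$ be a signed graph on $n$ vertices, and let $r>n$. The following are equivalent.*

1. *$(G,\sigma)$ has no odd-$K_4$ minor.*
2. *For all nonnegative weights and every gain, every second-order critical point of $F$ is a global maximum.*
3. *For all nonnegative weights and every gain, every local maximum of $F$ is a global maximum.*

*If the minor is present, then for every $r\ge2$ and every sufficiently large gain, some nonnegative weights give a local maximum that is not global.*

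By (4), when the minor is absent, every second-order critical point has expected reward at least $(1-\sqrt2/(\pi B))\,\mathrm{OPT}$.

The theorem does not follow from tightness of the usual semidefinite relaxation. On the negative triangle with unit weights, that relaxation has value $9/4$ while $\mathrm{OPT}=2$. Nor is $f$ concave in $X$, even for a single edge.

### 3.2 Convexity of the violation probabilities

The reward (3) is linear in the violation probabilities $\eta_e/\pi$. We therefore study the vectors that some policy matches or improves on:

$$\mathcal A=\big\{\eta\in[\varphi,\pi-\varphi]^E:\ \text{some }X\in\mathcal E_n\text{ has }\eta_e(X)\le\eta_e\text{ for all }e\big\}.$$

Without noise, the completion theorem makes this set a polytope. Noise transforms each coordinate by $h(\delta)=\arccos(\rho\cos\delta)$, which is convex on $[0,\pi/2]$ and concave on $[\pi/2,\pi]$. Convexity of the set nevertheless survives (Appendix A.1).

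**Lemma 1.** *If $(G,\sigma)$ has no odd-$K_4$ minor, then $\mathcal A$ is convex for every gain.*

The derivative of $f$ in the entry belonging to edge $e$ is $\kappa_e\sigma_e$, where $\kappa_e=\rho w_e/(\pi\sin\eta_e)$. Define the *gap* of $X$ as its best linearized improvement,

$$\Gamma(X)=\max_{Y\in\mathcal E_n}\sum_{e=ij}\kappa_e\sigma_e(Y_{ij}-X_{ij})\ \ge0.\tag{6}$$

Convexity turns a small gap into a global guarantee (Appendix A.2).

**Lemma 2.** *If $(G,\sigma)$ has no odd-$K_4$ minor, then every $X\in\mathcal E_n$ satisfies*

$$F^*-f(X)\le\sqrt{2\pi W\,\Gamma(X)/\sin\varphi}.$$

When $r>n$, some latent direction is unused. The second-order condition in that direction forces $\Gamma=0$ (Appendix A.3), which proves the positive half of Theorem 1. The negative half is an explicit construction (Appendix A.4).

### 3.3 Trading latent dimension and accuracy

In practice the latent dimension is small. Luo et al. (2020) use 20 dimensions for as many as 500 variables. The following guarantees allow $r$ to be independent of $n$.

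**Theorem 2.** *Fix any nonnegative weights and any gain.*

*(a) Suppose some vertex lies on every odd cycle, and $r\ge4$. Then every second-order critical point has $F(V)=F^*$.*

*(b) Suppose $(G,\sigma)$ has no odd-$K_4$ minor, and $r\ge3$. If the Hessian at $V$ has no eigenvalue above $\tau\ge0$, then*

$$F^*-F(V)\le\frac{2W}{\sqrt{r-2}}+\sqrt{\frac{4\pi n\tau W}{\sin\varphi}}.$$

The proofs are in Appendices A.5 and A.6.

A point as in (b) can be found efficiently. Along unit-speed geodesics, the third derivative of $F$ is bounded in absolute value by some $M=O(W/\sin^5\varphi)$. If an eigenvalue exceeds $\tau$, a step of length $\tau/M$ along its eigenvector, in the better direction, gains at least $\tau^3/(3M^2)$. Take $r$ of order $\varepsilon^{-2}$, $B$ of order $\varepsilon^{-1}$, and $\tau=\varepsilon^2W\sin\varphi/n$. On a graph without the minor, $\mathrm{poly}(n,1/\varepsilon)$ such steps then reach reward $\mathrm{OPT}-O(\varepsilon W)$ from any initialization.

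### 3.4 Applications

**Graph cuts.** A QPBO reward is supermodular when all couplings between the variables are nonnegative, with arbitrary unary terms. Maximizing it is the minimum $s$–$t$ cut problem. Every odd cycle then passes through the reference vertex, so Theorem 2(a) applies. It also applies if the reward becomes supermodular after some variables are negated, and the policy need not know which ones. This covers all rewards whose couplings form a forest, and the example of Section 2.1.

**Frustrated graphs.** Theorems 1 and 2(b) allow many disjoint odd cycles. They cover every series-parallel $G$ with arbitrary signs. They also cover every plane $G$ with at most two odd faces.

**The smallest trap.** On the odd-$K_4$, give weight about $1$ to the cycle $1,2,3,4$ and a small weight $\lambda$ to its diagonals. At large gain, the diagonals hold $v_3=-v_1$ and $v_4=-v_2$. The policy then satisfies half of the cycle in expectation, wherever $v_1$ and $v_2$ point. With $v_1\perp v_2$ this is a local maximum, and its reward tends to $2+2\lambda$ while $\mathrm{OPT}$ tends to $4$. So once the minor is present, a local maximum can have a ratio arbitrarily close to $1/2$, in every latent dimension $r\ge2$.

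## 4 Related Work

Caramanis et al. (2023) study policy gradient landscapes for combinatorial problems. They show that independent policies have bad local optima, and they construct entropy-regularized mixtures of exponential families with benign landscapes. Those families may be hard to sample. We instead fix a policy that is sampled by one matrix-vector product, and determine the graphs on which it is benign.

Without noise, (3) is the expected value of the hyperplane rounding of Goemans & Williamson (1995). The closest study of its landscape that we know is by Erementchouk et al. (2023), for $r=2$ and no noise. They show that suboptimal binary configurations are not local maxima, and that critical points round to cuts of the same value. This leaves room for suboptimal non-binary local maxima. For supermodular rewards, one shared random threshold gives the concave extension of Lovász (1983). There the dependence between variables is prescribed, whereas in Theorem 2(a) it is learned.

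Seymour (1977) showed that excluding the odd-$K_4$ characterizes the max-flow min-cut property for odd cycles. These instances are already solvable in polynomial time, so our contribution concerns the landscape and not their complexity. Laurent (1997) and Tanigawa (2016) describe the noiseless feasible set. To our knowledge, its convexity under noise and the resulting characterization of local optima are new.

Our second-order arguments adapt ideas developed for objectives that are linear in $X$. The use of a spare dimension comes from Burer & Monteiro (2003) and Boumal et al. (2016). Random tangent directions were used by Mei et al. (2017) to obtain errors of order $1/r$. Markdahl et al. (2018) and McRae & Boumal (2024) show that the linear objective with all signs positive is benign for $r\ge3$. The first step in our proof of Theorem 2(a) is a nonlinear version of that argument.

## 5 Latent variable policies on arbitrary graphs

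The trap of Section 3.4 relies on a large gain, which lets light edges hold vectors together. This suggests raising the gain gradually.

> **Algorithm 1.** Training with a rising gain.
>
> **Input:** any initial $V$ and a number of stages $T\ge2$.
>
> For $k=1,\dots,T$: set $\rho=k/(T+1)$, and move $V$ to a second-order critical point whose reward at this $\rho$ is at least that of the current $V$.
>
> **Output:** the final policy.

**Theorem 3.** *Let $r\ge3$ and $\bar\rho=(T-1)/(T+1)$. On every signed graph, every output of Algorithm 1 has the following properties.*

*(a) If the reward is $R(y)=y^\top Jy$ with $J\succeq0$, then*

$$\mathbb E R\ge\Big(\frac{2\bar\rho}{\pi}-\frac1{r-2}\Big)\max_yR(y).$$

*(b) If the reward has the form (1), which includes Max-Cut, then*

$$\mathbb E R\ge\frac{\bar\rho+\arcsin\bar\rho}{\pi}\,\mathrm{OPT}-\frac W{r-2}.$$

As $r$ and $T$ grow, the ratio in (a) tends to $2/\pi$. This is the guarantee that Nesterov (1998) obtains by solving and rounding a semidefinite program, and any larger constant is NP-hard to achieve (Briët et al., 2017). The ratio in (b) tends to $1/2+1/\pi\approx0.818$. That is below the Goemans–Williamson constant $0.878$, and we do not claim that it is sharp.

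The proof (Appendix A.7) bounds the rate at which the reward grows with $\rho$ and sums over the stages, in the manner of continuous greedy (Calinescu et al., 2011). It uses Nesterov's power series argument.

## 6 Conclusion

For wide, row-normalized linear probit policies, a latent variable removes all spurious local optima of QPBO, at all weights and gains, exactly on the signed graphs with no odd-$K_4$ minor. For graph cuts, four Gaussian dimensions are enough.

We do not know whether a constant latent dimension gives exact optimality on every graph without the minor. It would also be useful to know how the characterization changes with a hidden layer, or with the marginal entropy bonus that SUMO was designed to estimate.

## References

- N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.
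- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 2003.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.
- C. Caramanis, D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Optimizing solution-samplers for combinatorial problems: The landscape of policy-gradient methods. *NeurIPS*, 2023.
- M. Erementchouk, A. Shukla, and P. Mazumder. Self-contained relaxation-based dynamical Ising machines. arXiv:2305.06414, 2023.
- M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 1995.
- M. Laurent. The real positive semidefinite completion problem for series-parallel graphs. *Linear Algebra and its Applications*, 1997.
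- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Y. Luo, A. Beatson, M. Norouzi, J. Zhu, D. Duvenaud, R. P. Adams, and R. T. Q. Chen. SUMO: Unbiased estimation of log marginal probability for latent variable models. *ICLR*, 2020.
- J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Transactions on Automatic Control*, 2018.
- A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 2024.
- S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
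- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
- P. Seymour. The matroids with the max-flow min-cut property. *Journal of Combinatorial Theory, Series B*, 1977.
- J. Staines and D. Barber. Variational optimization. arXiv:1212.4507, 2012.
- S. Tanigawa. The signed positive semidefinite matrix completion problem for odd-$K_4$ minor free signed graphs. arXiv:1603.08370, 2016.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## A Appendix

### A.1 Convexity of $\mathcal A$

The map $h(\delta)=\arccos(\rho\cos\delta)$ is a smooth increasing bijection from $[0,\pi]$ to $I=[\varphi,\pi-\varphi]$. For $0<\delta<\pi$,

$$h'(\delta)=\frac{\rho\sin\delta}{\sqrt{1-\rho^2\cos^2\delta}},\qquad\frac{h''(\delta)}{h'(\delta)}=m(\delta)\cot\delta,\qquad m(\delta)=\frac{1-\rho^2}{1-\rho^2+\rho^2\sin^2\delta}.\tag{8}$$

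Define an operation on $I$ by

$$a\oplus b=h\big(\min\{\pi,\ h^{-1}(a)+h^{-1}(b)\}\big).$$

It is continuous, associative, and nondecreasing in each argument. By the completion theorem, $\eta\in I^E$ lies in $\mathcal A$ if and only if $\bigoplus_{e\in C}\eta_e\ge\pi-\varphi$ for every odd cycle $C$. It suffices to prove that $\oplus$ is concave on $I^2$. Its iterates are then concave by monotonicity, and $\mathcal A$ is an intersection of their superlevel sets.

Let $(a,b)$ move affinely in the interior of $I^2$. Put $\delta_1=h^{-1}(a)$, $\delta_2=h^{-1}(b)$ and $\delta_3=\pi-\delta_1-\delta_2$. Their derivatives $p_i$ satisfy $p_1+p_2+p_3=0$. Since $h(\delta_i)$ is affine for $i=1,2$, we have $\delta_i''=-m(\delta_i)\cot\delta_i\,p_i^2$ for these two indices. The function $m\cot$ changes sign under $\delta\mapsto\pi-\delta$. So wherever $\delta_3>0$,

$$(a\oplus b)''=-h'(\delta_1+\delta_2)\sum_{i=1}^3m(\delta_i)\cot\delta_i\;p_i^2.\tag{9}$$

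Here the $\delta_i$ are the angles of a triangle. Its largest angle $\delta_*$ has the largest sine, and hence the smallest value of $m$. The other two angles are acute, so their cotangents are positive. Therefore

$$\sum_im(\delta_i)\cot\delta_i\,p_i^2\ \ge\ m(\delta_*)\sum_i\cot\delta_i\,p_i^2.$$

Write $c_i=\cot\delta_i$. The last sum is a quadratic form in $(p_1,p_2)$. Its leading entry is $c_1+c_3=\sin\delta_2/(\sin\delta_1\sin\delta_3)>0$, and its determinant is $c_1c_2+c_2c_3+c_3c_1=1$. It is therefore positive definite, and (9) is nonpositive.

Since $h'(\pi)=0$, the derivative of $a\oplus b$ along the line is locally Lipschitz and vanishes wherever $\delta_3\le0$. The second derivative is thus nonpositive almost everywhere. This proves concavity in the interior of $I^2$, and continuity extends it to the boundary. Lemma 1 follows. ∎

### A.2 From the gap to the reward

Let $X^*$ maximize $f$. Write $\eta=\eta(X)$, $\eta^*=\eta(X^*)$ and $\Delta=F^*-f(X)\in[0,W]$. By Lemma 1, $\eta^\varepsilon=\eta+\varepsilon(\eta^*-\eta)$ lies in $\mathcal A$ for $\varepsilon\in[0,1]$. Hence some $Y\in\mathcal E_n$ satisfies $\rho\sigma_eY_{ij}\ge\cos\eta_e^\varepsilon$ on every edge. Taylor's theorem gives

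$$\cos\eta_e^\varepsilon-\cos\eta_e\ge\varepsilon(\eta_e-\eta_e^*)\sin\eta_e-\varepsilon^2\pi^2/2.$$

Using this $Y$ in (6), together with $\sin\eta_e\ge\sin\varphi$, we obtain

$$\Gamma(X)\ge\sum_e\frac{w_e(\cos\eta_e^\varepsilon-\cos\eta_e)}{\pi\sin\eta_e}\ge\varepsilon\Delta-\frac{\varepsilon^2\pi W}{2\sin\varphi}.$$

The choice $\varepsilon=\Delta\sin\varphi/(\pi W)$ gives $\Gamma(X)\ge\Delta^2\sin\varphi/(2\pi W)$, which is Lemma 2. ∎

### A.3 Second derivatives of the reward

Move each $v_i$ along the geodesic with initial velocity $u_i\perp v_i$. At time zero,

$$X_{ij}'=u_i\cdot v_j+u_j\cdot v_i,\qquad X_{ij}''=2u_i\cdot u_j-(|u_i|^2+|u_j|^2)X_{ij}.$$

Along any smooth curve, differentiating (3) twice gives

$$F''=\sum_{e=ij}\kappa_e\sigma_e\Big(X_{ij}''+\frac{\rho^2X_{ij}}{1-\rho^2X_{ij}^2}\,(X_{ij}')^2\Big).\tag{10}$$

**An unused direction.** Define a symmetric matrix $S$ by $S_{ij}=-\kappa_e\sigma_e$ on edges, $S_{ii}=\sum_{e=ij}\kappa_e\sigma_eX_{ij}$, and zero elsewhere. The gradient of $F$ vanishes exactly when $\sum_jS_{ij}v_j=0$ for all $i$. For $Y\in\mathcal E_n$,

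$$\langle S,Y\rangle=2\sum_e\kappa_e\sigma_e(X_{ij}-Y_{ij}),$$

so $S\succeq0$ implies $\Gamma(X)=0$.

Let $g\in\mathbb R^n$. Suppose a unit vector $\nu$ is orthogonal to $v_i$ for every $i$ in the support of $g$ or adjacent to it. With $u_i=g_i\nu$, the derivative $X_{ij}'$ vanishes on every edge, and (10) becomes

$$F''=-g^\top Sg.\tag{11}$$

If $r>n$, one $\nu$ is orthogonal to all the $v_i$. A second-order critical point then has $S\succeq0$, and so $\Gamma=0$. With Lemma 2 this proves $1\Rightarrow2$ in Theorem 1. The implication $2\Rightarrow3$ is immediate.

**Random directions.** Fix $Y\in\mathcal E_n$. Take centered jointly Gaussian vectors $\gamma_i\in\mathbb R^r$ with $\mathbb E\gamma_i\gamma_j^\top=Y_{ij}I_r$. Let $u_i=P_i\gamma_i$, where $P_i=I-v_iv_i^\top$. Abbreviate $t=X_{ij}$ and $s=Y_{ij}$. We have

$$\operatorname{tr}(P_iP_j)=r-2+t^2,\qquad|P_iv_j|^2=1-t^2,\qquad(P_iv_j)\cdot(P_jv_i)=t^3-t.$$

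Consequently

$$\mathbb E X_{ij}''=2\big[s(r-2+t^2)-(r-1)t\big],\qquad\mathbb E(X_{ij}')^2=2(1-t^2)(1-st).\tag{12}$$

Put $m_e=(1-\rho^2)/(1-\rho^2t^2)\in(0,1]$, so that $\rho^2(1-t^2)/(1-\rho^2t^2)=1-m_e$. Substitute (12) into (10), and note that $\mathbb E\sum_i|u_i|^2=n(r-1)$. If the Hessian has no eigenvalue above $\tau$, then for every $Y\in\mathcal E_n$,

$$\sum_{e=ij}\kappa_e\sigma_e\Big[(r-2)(Y_{ij}-X_{ij})-m_eX_{ij}(1-X_{ij}Y_{ij})\Big]\le\frac{n(r-1)\tau}2.\tag{13}$$

### A.4 A spurious local maximum from an odd-$K_4$ minor

Suppose the minor is present. After switching, $G$ contains four disjoint trees of positive edges, joined pairwise by negative edges. In each tree, keep only the smallest subtree joining its three attachment points. This leaves a subdivision of $K_4$ with branch vertices labelled $1,2,3,4$, and each of its six paths has exactly one negative edge. Call the paths $12,23,34,41$ *sides* and the paths $13,24$ *diagonals*.

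Give weight $1/h'(\pi/(2\ell))$ to each edge of a side with $\ell$ edges. Give weight $\lambda\in(0,1/2]$ to each edge of a diagonal, and weight zero to all other edges. With $\delta_e=\arccos(\sigma_eX_{ij})$, maximizing $F$ means minimizing the loss $\Lambda=\sum_ew_eh(\delta_e)$.

For a path $P$ from $a$ to $b$, let $\delta_P=\arccos(-v_a\cdot v_b)$. The spherical triangle inequality gives $\sum_{e\in P}\delta_e\ge\delta_P$.

Define $V^\circ$ by $v_3=-v_1$, $v_4=-v_2$ and $v_1\perp v_2$. Place the internal vertices of each path in the same plane, so that all $\ell$ of its edges have $\delta_e=\delta_P/\ell$. Place the remaining vertices anywhere.

**Reduction to four vectors.** Near $V^\circ$, the loss of a path with $\ell$ edges of weight $w_P$ is at least

$$H_P(\delta_P)=w_P\,\ell\,h(\delta_P/\ell),$$

with equality at $V^\circ$. For $\ell=1$ this is an identity. For $\ell\ge2$, all angles on the path are below $\pi/2$, where $h$ is increasing and convex, so Jensen's inequality applies. From now on, let $p=v_1+v_3$ and $q=v_2+v_4$.

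**The sides.** Let $k$ be a smooth odd function with $k'(0)=1$, and put $K(a,b)=k(a\cdot b)$. Then

$$\sum_{\text{sides }ab}k(v_a\cdot v_b)=K(v_1,v_2)-K(v_1-p,v_2)-K(v_1,v_2-q)+K(v_1-p,v_2-q).$$

This is a mixed second difference, and $k''(0)=0$. Near $V^\circ$, therefore,

$$\Big|\sum_{\text{sides }ab}k(v_a\cdot v_b)\Big|\le2|p||q|\le|p|^2+|q|^2.\tag{14}$$

If every side is a single edge, their total change in loss is this sum with $k(t)=\arcsin(\rho t)/\rho$.

Otherwise, fix a side $P_0$ with at least two edges. For each side put $\theta_P=\delta_P-\pi/2=\arcsin(v_a\cdot v_b)$. The choice of weights and (8) give

$$H_P(\delta_P)-H_P(\pi/2)=\theta_P+c_P\theta_P^2+O(|\theta_P|^3),\qquad c_P\ge0,\quad c_{P_0}>0.$$

The sum of the linear terms is bounded by (14) with $k=\arcsin$. Near $V^\circ$ we also have $|\theta_P|\le|\theta_{P_0}|+2(|p|+|q|)$ for every side. In a small enough neighborhood, the cubic errors are thus at most $c_{P_0}\theta_{P_0}^2+|p|^2+|q|^2$ in total.

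In both cases the loss of the sides falls by at most $2(|p|^2+|q|^2)$.

**The diagonals.** We have $h(\delta)=\varphi+\tfrac12\delta^2\cot\varphi+O(\delta^4)$, and also $\delta_{13}\ge|p|$ and $\delta_{24}\ge|q|$. Near $V^\circ$, the loss of the diagonals therefore rises by at least

$$\frac{\lambda\cot\varphi}{3n}\,(|p|^2+|q|^2).$$

So $V^\circ$ is a local maximum of $F$ whenever $\lambda\cot\varphi\ge6n$, in every dimension $r\ge2$.

**Suboptimality.** As $\rho\to1$, the side weights tend to $1$ and $\Lambda(V^\circ)\to2\pi$. The assignment $y_1=y_3=1$, $y_2=y_4=-1$ extends to one that satisfies all side edges and violates one edge of each diagonal. The policy with Gram matrix $yy^\top$ has $\Lambda\to2\lambda\pi<2\pi$. Hence $V^\circ$ is not a global maximum at large gain. This proves $3\Rightarrow1$ and the last statement of Theorem 1. ∎

### A.5 Four latent dimensions

We prove Theorem 2(a). Delete the edges of weight zero, and let $o$ lie on every odd cycle. Since $G-o$ has no odd cycle, we may switch so that all its edges are positive. There is no odd-$K_4$ minor, because every vertex misses one of the four odd cycles given by the triangles of the subdivision in A.4. By Lemma 2, it suffices to prove $S\succeq0$ at a second-order critical point.

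Write $v_i=c_iv_o+a_i\omega_i$, where $a_i\ge0$ and $\omega_i$ is a unit vector in $v_o^\perp$. The gradient vanishes, so $F''\le0$ along every smooth curve through $V$, geodesic or not.

**Neighboring directions agree.** Keep $c_i$ and $a_i$ fixed. Move each $\omega_i$ along a geodesic of the unit sphere of $v_o^\perp$, with velocity the tangential part of one common standard Gaussian vector. Edges at $o$ do not change.

For any other edge $ij$, put $t=\omega_i\cdot\omega_j$ and $b=a_ia_j$, so that $X_{ij}=c_ic_j+bt$. Apply (12) in dimension $r-1$ with $s=1$. By (10), this edge contributes to $\mathbb EF''$ the amount

$$2\kappa_e\,b\,(1-t)\Big[r-3-t+\frac{\rho^2X_{ij}\,b\,(1-t^2)}{1-\rho^2X_{ij}^2}\Big].\tag{15}$$

Since $r\ge4$, we have $r-3-t\ge1-t$. If $X_{ij}\ge0$, the fraction is nonnegative. If $X_{ij}<0$, then $c_ic_j-a_ia_j\ge-1$ gives $b(1+t)\le1-|X_{ij}|$. The fraction is then at least

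$$-(1-t)\,\frac{\rho^2|X_{ij}|(1-|X_{ij}|)}{1-\rho^2X_{ij}^2}\ \ge\ -(1-t)\,\frac{\rho|X_{ij}|}{1+\rho|X_{ij}|}\ \ge\ -\frac{1-t}2.$$

Thus (15) is at least $\kappa_eb(1-t)^2$. As $\mathbb EF''\le0$, adjacent vertices with $a_ia_j>0$ have $\omega_i=\omega_j$.

**Each component lies in a plane.** Let $U$ be a connected component of the subgraph induced by $\{i:a_i>0\}$. Its vertices share one direction $\omega$. Suppose a vertex $j\ne o$ with $a_j=0$ is adjacent to $U$.

Choose a unit vector $\nu$ orthogonal to $v_o$ and $\omega$. Rotate $\omega$ toward $\nu$ by an angle $\alpha$ throughout $U$, and rotate $v_j$ toward $\nu$ by an angle $\beta$. When $\beta=0$, the reward does not depend on $\alpha$. For $i\in U$,

$$X_{ij}=c_ic_j\cos\beta+a_i\sin\alpha\sin\beta.$$

At $\alpha=\beta=0$ we therefore have

$$\partial_\alpha^2F=0,\qquad\partial_\alpha\partial_\beta F=\sum_{e=ij,\ i\in U}\kappa_ea_i>0.$$

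This is impossible for a negative semidefinite Hessian. So in each component of $G-o$, either all $a_i$ vanish, or all are positive and share one direction.

**The matrix $S$ is positive semidefinite.** The vectors of any component, together with $v_o$, span at most two dimensions. By (11), $g^\top Sg\ge0$ for every $g$ supported on that component. No edges join different components, so the inequality holds whenever $g_o=0$.

The gradient condition gives $Sc=0$, where $c=(v_i\cdot v_o)_i$ has $c_o=1$. For arbitrary $g$, it follows that

$$g^\top Sg=(g-g_oc)^\top S(g-g_oc)\ge0.\qquad∎$$

### A.6 Error with $r$ latent dimensions

We prove Theorem 2(b). The idea is that $V$ has a small gap for slightly larger weights. Put $\beta=1/(r-2)\le1$, and define fixed numbers

$$\tilde w_e=w_e\,(1+\beta\,m_eX_{ij}^2)\in[w_e,\ (1+\beta)w_e].$$

Let $\tilde\Gamma$ be the gap (6) of $X$ for these weights. Apply the identity $-t(1-st)=t^2(s-t)-t(1-t^2)$ in (13) and divide by $r-2$. This gives

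$$\tilde\Gamma\le n\tau+\beta\sum_e\kappa_em_e(1-X_{ij}^2).$$

With $t=X_{ij}$, we have $\sin\eta_e\ge\sqrt{1-t^2}$ and

$$\sin^2\eta_e=\sin^2\varphi+\rho^2(1-t^2)\ge2\rho\sin\varphi\sqrt{1-t^2}.$$

Hence

$$\kappa_em_e(1-t^2)=\frac{w_e\,\rho\sin^2\varphi\,(1-t^2)}{\pi\sin^3\eta_e}\le\frac{w_e\sin\varphi}{2\pi},\qquad\text{and so}\qquad\tilde\Gamma\le n\tau+\frac{\beta W\sin\varphi}{2\pi}.$$

The new weights sum to at most $2W$. By Lemma 2, $X$ is optimal for them up to an error

$$\tilde\Delta\le\sqrt{4\pi n\tau W/\sin\varphi}+\sqrt{2\beta}\,W.$$

Write $L_w=\pi^{-1}\sum_ew_e\eta_e$, and let $X^*$ minimize $L_w$ over $\mathcal E_n$. Then $L_w(X^*)\le L_w(I)=W/2$, and

$$L_w(X)\le L_{\tilde w}(X)\le L_{\tilde w}(X^*)+\tilde\Delta\le L_w(X^*)+\beta W/2+\tilde\Delta.$$

Since $\beta/2+\sqrt{2\beta}\le2\sqrt\beta$, the claim follows. ∎

### A.7 Growth of the reward with the gain

Both parts of Theorem 3 concern a reward $y^\top Jy$ with $J\succeq0$. For (1), take

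$$J=\tfrac14\sum_{e=ij}w_e(\mathbf e_i+\sigma_e\mathbf e_j)(\mathbf e_i+\sigma_e\mathbf e_j)^\top.$$

A general $y^\top Jy$ differs by a constant from (1) with $w_e\sigma_e=4J_{ij}$, so (13) applies in both cases. Let $Q=\max_{Y\in\mathcal E_n}\langle J,Y\rangle\ge\max_yR(y)$, and define

$$\Psi_\rho(V)=\frac2\pi\sum_{i,j}J_{ij}\arcsin(\rho X_{ij}),\qquad N_{ij}=(1-\rho^2X_{ij}^2)^{-1/2}.$$

The expected reward is $\Psi_\rho(V)+(1-\frac2\pi\arcsin\rho)\operatorname{tr}J$. The second term is nonnegative and does not depend on $V$.

Write $\circ$ for the entrywise product. The power series of $\arcsin t$ and $(1-t^2)^{-1/2}$ have nonnegative coefficients. By the Schur product theorem, $N\succeq\mathbf 1\mathbf 1^\top$, and $\Psi_\rho(V)$ is nonnegative and convex in $\rho$. Its derivative is $\partial_\rho\Psi_\rho=\frac2\pi\langle J,N\circ X\rangle$.

At a second-order critical point, (13) holds with $\tau=0$. Its bracket vanishes when $X_{ij}=Y_{ij}=1$, so we may include the diagonal terms and write it as

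$$(r-2)\langle J,N\circ(Y-X)\rangle\le(1-\rho^2)\big\langle J,\ N^{\circ3}\circ X-N^{\circ3}\circ X^{\circ2}\circ Y\big\rangle.$$

The subtracted matrix is positive semidefinite, and $(1-\rho^2)^{3/2}N^{\circ3}\circ X\in\mathcal E_n$. Hence, for every $Y\in\mathcal E_n$,

$$\partial_\rho\Psi_\rho(V)\ge\frac2\pi\langle J,N\circ Y\rangle-\frac{2Q}{\pi(r-2)\sqrt{1-\rho^2}}.\tag{16}$$

Let $V_k$ be the policy after stage $k$, and let $\rho_k=k/(T+1)$. Ascent within each stage and convexity in $\rho$ give

$$\Psi_{\rho_{k+1}}(V_{k+1})\ge\Psi_{\rho_{k+1}}(V_k)\ge\Psi_{\rho_k}(V_k)+\frac{\partial_\rho\Psi_{\rho_k}(V_k)}{T+1}.$$

Sum over $k=1,\dots,T-1$ and apply (16). The step lengths add up to $\bar\rho$, and comparison with an integral gives

$$\arcsin\bar\rho\le\frac1{T+1}\sum_{k=1}^{T-1}\frac1{\sqrt{1-\rho_k^2}}\le\frac\pi2.$$

The error terms in (16) thus add up to at most $Q/(r-2)$.

For (a), let $Y$ attain $Q$. Then $\langle J,N\circ Y\rangle\ge Q$, so the final reward is at least $(2\bar\rho/\pi-1/(r-2))\,Q$. This implies (a) when the coefficient is nonnegative. Otherwise (a) holds because $R\ge0$.

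For (b), let $Y=yy^\top$ for an optimal $y$. Since $1\le N_{ij}\le(1-\rho^2)^{-1/2}$,

$$\langle J,N\circ Y\rangle=\sum_{e=ij}\frac{w_e}2\Big(\frac1{\sqrt{1-\rho^2}}+\sigma_ey_iy_jN_{ij}\Big)\ge\frac{\mathrm{OPT}}2\Big(\frac1{\sqrt{1-\rho^2}}+1\Big).$$

Summing over the stages and using $Q\le W$ proves (b). ∎
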